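# Solving Nonlinear Resource Allocation Problems with Bounded Memory and Diminishing Returns: Minimax Regret up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract** In the Stochastic Non-linear Fractional Equality Knapsack (NFEK) problem, the reward of a material falls with the probability of selecting it. A physical environment, however, reacts to the selections actually made. We study the problem in that form. At each of $T$ steps a learner selects $c\le n/2$ of $n$ materials and sees only their noisy rewards. Each mean reward is an unknown function, fixed in advance, of the time and of that material's selections in the last $m$ steps. We assume diminishing returns: a material's total reward is submodular in its selection times, and one extra selection lowers it by at most 1. For known $T\ge\max(m,n/c)$, we prove that the minimax expected regret against the best fixed randomized allocation is $\sqrt{c(n+cm)T}$, up to logarithmic factors. For $c=1$ this is the rate of a bandit problem whose feedback is merely *delayed* by $m$ steps. Without submodularity, order $T^{2/3}$ is unavoidable, up to a logarithm, even for $m=1$. Our main tool is a scheme for dividing a budget among adversarial concave Lipschitz returns that vanish at zero. With one exact value per material per round, its regret grows only polylogarithmically in $n$. We do not bound running time.

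**Keywords** Resource Allocation, Non-linear Fractional Equality Knapsack, Learning Automata, Policy Regret, Submodularity.

## 1 Introduction

The NFEK problem asks how to divide a capacity $c$ among $n$ materials with concave values $f_i$:

$$\text{maximize } f(x)=\sum_{i=1}^n f_i(x_i)\qquad\text{subject to } x\in\mathcal X=\Big\{x\in[0,1]^n:\ \sum_i x_i=c\Big\}.\tag{1}$$

In its stochastic version [12, 13, 22], material $i$ is selected with probability $x_i$, and is then rewarded with an unknown probability $p_i(x_i)$ that decreases in $x_i$. Yazidi and Hammer [22] motivate this model by polling, link monitoring and probing, and they test it in environments that change over time.

A monitored link cannot see $x_i$. Frequent probes pay less because earlier probes have used up what there was to find. The dependence on $x_i$ thus summarizes a *memory*, and a learner that changes its allocation feels the full effect only later. We ask how much this memory costs when the environment may also change arbitrarily.

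Fix integers $1\le c\le n/2$ and $1\le m\le T$, known to the learner. At each step $t=1,\dots,T$, the learner selects $c$ distinct materials. Let $S_i$ be the set of times at which $i$ is selected. A selection of $i$ at time $t$ yields an observed reward in $[0,1]$ with conditional mean

$$g_{i,t}\big(S_i\cap[t-m,t-1]\big).$$

The functions $g_{i,t}$ are unknown and fixed in advance. The law of the rewards depends only on the selections so far and on earlier rewards. Define

$$F_i(S)=\sum_{t\in S}g_{i,t}\big(S\cap[t-m,t-1]\big).$$

We assume *diminishing returns*:

**(DR)** For all $i$ and $t$, the marginal value $F_i(S\cup\{t\})-F_i(S\setminus\{t\})$ is non-increasing in $S$ and is at least $-1$.

The marginal value is then at most $g_{i,t}(\emptyset)\le1$. The assumption covers every monotone submodular $F_i$, such as the weight of short-lived events caught by at least one probe. It also covers rewards $p_{i,t}(\hat x)$, where $\hat x$ is the selection frequency in the last $m$ steps and $p_{i,t}$ is non-increasing, concave and 1-Lipschitz.

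To *play* $x\in\mathcal X$ means to draw, independently at each step, a set of $c$ materials that contains $i$ with probability $x_i$. This is possible because $\mathcal X$ is the convex hull of the indicator vectors of such sets. Let $f_i(x_i)$ be the expectation of $F_i(S_i)$ when $x$ is played throughout. Submodularity makes $f_i$ concave [7], so finding the best fixed allocation is an instance of (1). The *regret* of a learner is

$$\max_{y\in\mathcal X}f(y)-E[\text{total reward of the learner}].$$

This is a policy regret [2], since the allocation $y$ is evaluated on the history that it would itself have created.

## 2 Resource Allocation with Memory: State-of-the-Art

Without memory, the minimax regret for $c=1$ is of order $\sqrt{nT}$ [3, 4]. If feedback is delayed by $m$ steps, it is $\sqrt{(n+m)T}$ up to logarithms [9].

General memory is more expensive. Arora, Dekel and Tewari [2] obtained policy regret of order $T^{2/3}$ against constant actions. Dekel, Ding, Koren and Peres [10] proved that this exponent is optimal already for $m=1$.

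Square-root rates are known when the reward mechanism does not change over time. Examples are tallying bandits [17], generalized linear bandits with memory [1], and crawling with Poisson changes [21]. They are also known when past actions have additive delayed effects [8], so that selections do not interact.

Diminishing returns over time appear in the time-invariant recharging bandits of [14, 19]. Kolobov, Bubeck and Zimmert [15] obtained an adversarial $T^{2/3}$ bound for a related synchronization model, which is reset after each round. Submodular bandits, as in [18], concern interactions among the arms chosen in a single step.

Fontaine, Mannor and Perchet [11] treat (1) with fixed functions and noisy *derivatives*. For adversarial functions observed through their *values*, general bandit convex optimization gives square-root regret with a factor polynomial in $n$ [6, 16].

### 2.1 The Learning Automata Solutions

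The hierarchical scheme of Granmo and Oommen [12] places two-action automata on a binary tree. The Continuous Multi-action Learning Automata Solution (CMLS) of [22] replaces the tree by one Reward-Inaction automaton with artificial barriers. Both seek the allocation at which the reward probabilities $p_i(x_i)$ are equal. Their analyses are asymptotic and concern static environments.

### 2.2 Contributions of this Paper

1. Under (DR), we give a Randomized Exchange Scheme (RES) with regret $O\big(\sqrt{c(n+cm)T}\,\ln^4(nT)\big)$ (Theorem 2). To our knowledge, no square-root bound was known for this class, even for two materials.
2. For $T\ge n/c$, we prove a lower bound that matches in all four parameters, up to logarithms (Theorem 3).
3. We consider (1) with non-negative, concave, 1-Lipschitz values that vanish at zero and change adversarially over $B$ rounds. Given one exact value per material per round, we obtain regret $O(c\sqrt B\ln^4(nB))$ (Corollary 1).
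4. We show that the square-root rate is lost if submodularity is dropped, or if the learner must also compete with alternating schedules (Proposition 1).

Several ingredients are borrowed. Sampling between a candidate point and the current mean is the one-dimensional kernel of Bubeck, Lee and Eldan [6]. Mirror descent on marginals comes from combinatorial semi-bandits [3], and scale-weighted entropy from [5]. Running a stable learner at randomly placed times follows Cesa-Bianchi, Gentile and Mansour [8].

The new elements are the exchange of Lemma 1, a regularizer whose weights depend on its own mean, and the use of submodularity to remove the memory.

### 2.3 Paper Organization

Section 3 presents and analyzes the RES. Section 4 contains the lower bounds, and Section 5 concludes. Throughout, $C$ denotes absolute constants that may change from line to line, and $a^\pm=\max(\pm a,0)$.

## 3 A Randomized Exchange Solution to Resource Allocation

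### 3.1 The Need for a New Solution

Equalizing reward probabilities need not maximize the reward collected. Let $n=2$, $c=1$ and $m\ge2$. Material 1 pays $\min(m,\tau)/m$ on average, where $\tau$ is the time since its last selection. Material 2 always pays $1/m$ on average. Then $mF_1(S)$ counts the integers covered by the intervals $(t-m,t]$, $t\in S$, so (DR) holds.

In the steady state,

$$p_1(x)=\frac{1-(1-x)^m}{mx},\qquad p_2(x)=\frac1m .$$

These are equal only at the allocation $(1,0)$, which earns $1/m$ per step. The allocation with $x_1=m^{-1/2}$ earns $(2-o(1))/m$ as $m\to\infty$. This is the familiar gap between an equilibrium and an optimum [20]. To close it, a learner must measure how its selections affect later rewards.

### 3.2 Overview of the Solution

The RES usually plays a slowly moving *centre* $\mu$. Occasionally it plays a different allocation for $m$ steps and measures the total effect. These experiments form the rounds of the following game.

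**The allocation game.** There are at most $B$ rounds, and a noise level $\sigma\ge0$ is given. In each round:

1. The learner announces a centre $\mu\in\mathcal X$ with positive coordinates.
2. An adversary, who knows the past and $\mu$, fixes convex 2-Lipschitz losses $\ell_1,\dots,\ell_n$ on $[0,1]$. We write $\ell(x)=\sum_i\ell_i(x_i)$.
3. Using fresh randomness, the learner draws $X\in\mathcal X$ with mean $\mu$. It then observes numbers $O_1,\dots,O_n\ge0$.

Put $\nu_i=X_i+\mu_i$. Conditionally on the past and on the learner's randomness, we require

$$E\,O_i=\ell_i(X_i),\qquad E\big[O_i^2e^{O_i/(\nu_i+\sigma)}\big]\le42\,\nu_i(\nu_i+\sigma).\tag{2}$$

Trying large amounts of one material at a time would cost a factor $\sqrt n$ in this game. The RES instead makes many small changes at once, while keeping the knapsack exactly full.

### 3.3 Details of the Solution

Set

$$N=nB,\quad L=8\ln(N+1),\quad \delta=N^{-2},\quad J=2\lceil\log_2n\rceil,\quad \Gamma=3840J,$$

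$$\omega=1+\frac{n\sigma}{c},\qquad \eta=\frac1{32\Gamma\sqrt{B\omega}} .$$

Note that $\Gamma\le CL$. If $B<\omega$, the learner always plays $X=\mu=(c/n,\dots,c/n)$. The description below is for $B\ge\omega$.

Let $\mathcal G=\{0,1/N,\dots,1\}$. Let $\mathcal P$ be the polytope of arrays $q=(q_i(y))_{i\le n,\,y\in\mathcal G}$ that are the marginals of a distribution on $\mathcal X\cap\mathcal G^n$. It contains arrays with all entries positive, and the learner's state will always be such an array. A state determines

$$\mu_i=\sum_y y\,q_i(y),\qquad s_i=\mu_i+\frac cn,\qquad w_i(y)=y+s_i .$$

#### 3.3.1 The Randomized Exchange

The next lemma replaces a rare large increase of a material by more frequent increases of size at most $d_i$. A label $\Lambda_i$ records which amount the change stands for.

**Lemma 1** *For every state $q$ there are numbers $d_i\ge s_i$ with $\sum_id_i\le9Jc$, a random vector $W$ taking finitely many values, and random labels $\Lambda_i\in\mathcal G\cup\{\emptyset\}$, with the following properties.*

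*(a) $\sum_iW_i=0$ and $|W_i|\le d_i$. If $\Lambda_i=\emptyset$ then $W_i=0$. Otherwise $\mu_i+W_i$ lies between $\mu_i$ and $\Lambda_i$.*

*(b) $\Pr(\Lambda_i=y)\le q_i(y)(1+y/d_i)$.*

*(c) $\frac2\Gamma\,q_i(y)|y-\mu_i|\le E\big[|W_i|;\Lambda_i=y\big]\le q_i(y)|y-\mu_i|$.*

*Proof* Let $Y\in\mathcal X\cap\mathcal G^n$ be random with marginals $q$.

**Part 1: Separating sellers from buyers.** Put $V=\sum_i(Y_i-\mu_i)^+\le c$. Send a flow $(Y_i-\mu_i)^-(Y_j-\mu_j)^+/V$ from $i$ to $j$, with no flow if $V=0$.

The *type* of an ordered pair $i\ne j$ consists of the first binary position at which $i-1$ and $j-1$ differ, together with the digit of $i-1$ there. There are $J$ types. For a type $a$, call the materials with that digit in that position *sellers*, and the others *buyers*. All flow of type $a$ runs from sellers to buyers.

Let $V^a$ be the total flow of type $a$, and let $D^a_i\ge0$ be the part of it incident to $i$. Then

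$$\sum_aD_i^a=|Y_i-\mu_i|,\qquad \sum_{\text{sellers}}D_i^a=\sum_{\text{buyers}}D_i^a=V^a .$$

If $D_i^a>0$, then $Y_i<\mu_i$ for a seller and $Y_i>\mu_i$ for a buyer.

Draw $a$ uniformly and independently of $Y$. If $V^a=0$, set $W=0$ and leave all labels empty. Otherwise retain only the *class* $\kappa=(a,v)$, where $v$ is the power of two with $v/2<V^a\le v$. Define

$$d_i=s_i+\sum_\kappa E[D_i^a\mid\kappa],$$

where the sum is over classes of positive probability. A class contributes at most $2v$ to $\sum_id_i$. For each type, the possible values of $v$ sum to at most $4c$. Hence $\sum_id_i\le2c+8Jc\le9Jc$.

**Part 2: Offers.** Given $\kappa$, the materials act independently. For each $y\in\mathcal G$ and $u>0$, material $i$ takes the label $y$ and offers the amount $e_i=\min(u,d_i)$ with probability

$$\tfrac12\Pr(Y_i=y,\ D_i^a=u\mid\kappa)\,\max(1,u/d_i).$$

These probabilities sum to at most $\frac12(1+E[D_i^a\mid\kappa]/d_i)\le1$. With the remaining probability, $e_i=0$ and the label is empty.

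Since $u\le|y-\mu_i|\le\max(y,d_i)$, averaging over $\kappa$ gives (b). It also gives

$$E[e_i;\Lambda_i=y]=\frac{q_i(y)|y-\mu_i|}{2J}.\tag{3}$$

**Part 3: Clearing.** Scale down the offers on the side with the larger total, proportionally, until the two totals agree. Let $W_i$ be the resulting amount, with a minus sign for sellers. This gives (a), and (3) gives the upper bound in (c).

For the lower bound, condition on $\kappa$ and on the label and offer of $i$. Let $A$ be the total offer on the side of $i$, and $A'$ the total on the other side. They are independent. We have $EA\le v+v/2$, so $\Pr(A\le3v)\ge1/2$.

The total $A'$ is a sum of independent terms in $[0,v]$, with mean $M>v/4$. The Paley–Zygmund inequality gives

$$\Pr(A'\ge M/2)\ge\frac{M^2}{4(M^2+vM)}\ge\frac1{20}.$$

So, with probability at least $1/40$, at least $1/24$ of the offer is executed. Multiplying (3) by $1/960$ proves (c). ∎

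Let $U$ be uniform on $[0,1]$ and independent of everything else. Put $Z=UW$ and $\bar z=EZ$. The learner uses one of three modes.

| Mode | Probability | Allocation $X$ |
|---|---|---|
| exchange | $1/(2\Gamma)$ | $\mu+Z$ |
| correction | $1/2$ | $\mu-\bar z/\Gamma$ |
| rest | $\pi_0=1/2-1/(2\Gamma)$ | $\mu$ |

By construction $EX=\mu$ and $\sum_iX_i=c$. Let $t_i=\sum_yq_i(y)(y-\mu_i)^+=\sum_yq_i(y)(y-\mu_i)^-$. By Lemma 1(c), both $EZ_i^+$ and $EZ_i^-$ lie in $[t_i/\Gamma,t_i]$. Therefore

$$|\bar z_i|/\Gamma\le\min(EZ_i^+,EZ_i^-).\tag{4}$$

Since $\mu_i+Z_i\in[0,1]$, this shows that the correction also lies in $\mathcal X$.

#### 3.3.2 The Updating Rule

For $y\ne\mu_i$, let $\lambda_i(y)=|y-\mu_i|/E[|Z_i|;\Lambda_i=y]$. The label $y=\mu_i$ never occurs, and for it we let $\lambda_i(y)=1/q_i(y)$. By Lemma 1(c),

$$1\le q_i(y)\lambda_i(y)\le\Gamma.\tag{5}$$

Write $\pi_i(y\mid z)=\Pr(\Lambda_i=y\mid Z_i=z)$. The learner forms the estimate

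$$\hat h_i(y)=\lambda_i(y)\,O_i\times\begin{cases}2\Gamma\,\pi_i(y\mid Z_i)\,\mathbf 1\{|Z_i|\ge\delta\}&\text{(exchange)},\\ 0&\text{(correction)},\\ -\Pr(\Lambda_i=y,\ |Z_i|\ge\delta)/\pi_0&\text{(rest)}.\end{cases}$$

The regularizer is

$$R(q)=\sum_i\Big[\sum_y(y+s_i)\,q_i(y)\ln q_i(y)+3L^2s_i\ln s_i\Big],$$

in which $s_i$ is itself a function of $q_i$. Put $\mathcal D(q',q)=R(q')-R(q)-\langle\nabla R(q),q'-q\rangle$. The first state minimizes $R$ on $\mathcal P$. After a round with state $q$, the next state is

$$q'\in\arg\min_{r\in\mathcal P}\ \eta\langle\hat h,r\rangle+\mathcal D(r,q).\tag{6}$$

All these minimizers have positive entries, because $x\ln x$ has slope $-\infty$ at zero and its weight is at least $c/n$.

#### 3.3.3 The Schedule of Experiments

Divide time into $B=\lceil T/m\rceil$ blocks of length $m$. Steps outside $[1,T]$ are treated as paying nothing and affecting nothing. Run the learner above with $\sigma=1/m$.

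Draw independent fair bits $\xi_1,\xi_2,\dots$. Block $b\le B$ is an *experiment*, written $I_b=1$, if $(\xi_b,\dots,\xi_{b+3})=(1,0,0,0)$. Experiments are therefore at least four blocks apart.

In an experiment, the RES plays the learner's next allocation $X$. In every other block it plays the current centre. After an experiment in block $b$, it reports

$$O_i=\frac{(\text{selections of }i)-(\text{rewards of }i)\ \text{ in blocks }b\text{ and }b+1}{m}.$$

The updated centre takes effect in block $b+3$.

### 3.4 The Formal Analysis of the RES

#### 3.4.1 Properties of the Estimate

In this subsection, expectations are conditional on the past and on the current losses. Define

$$h_i(y)=\lambda_i(y)\,E\big[\ell_i(\mu_i+Z_i)-\ell_i(\mu_i);\ \Lambda_i=y\big].$$

**Lemma 2** *For all $i$ and all $y\in\mathcal G$,*

$$E\ell_i(X_i)-\ell_i(y)\le\langle q_i,h_i\rangle-h_i(y),\qquad |E\hat h_i(y)-h_i(y)|\le2\delta\Gamma(1+n).$$

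*Proof* Drop the index $i$. On the event $\Lambda=y$, convexity gives

$$\ell(\mu+Z)-\ell(\mu)\le\frac{|Z|}{|y-\mu|}\big(\ell(y)-\ell(\mu)\big).$$

Hence $h(y)\le\ell(y)-\ell(\mu)$. For the first claim it remains to show that $\langle q,h\rangle\ge E\ell(X)-\ell(\mu)$.

Let $\beta$ be a subgradient of $\ell$ at $\mu$. The function $\rho(z)=\ell(\mu+z)-\ell(\mu)-\beta z$ is convex and non-negative, with $\rho(0)=0$. We have

$$h(y)=\beta(y-\mu)+\lambda(y)E[\rho(Z);\Lambda=y],$$

so (5) gives $\langle q,h\rangle\ge E\rho(Z)$. By (4) and Jensen's inequality,

$$\rho(-\bar z/\Gamma)\le\max\{\rho(EZ^+),\rho(-EZ^-)\}\le E\rho(Z).$$

Since $EX=\mu$, it follows that

$$E\ell(X)-\ell(\mu)=\tfrac1{2\Gamma}E\rho(Z)+\tfrac12\rho(-\bar z/\Gamma)\le E\rho(Z).$$

For the second claim, (2) shows that $E\hat h(y)$ is the expression defining $h(y)$, restricted to $|Z|\ge\delta$. The omitted part has size at most $2\delta\lambda(y)\Pr(\Lambda=y)\le2\delta\Gamma(1+y/d)$. Finally, $d\ge1/n$. ∎

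**Lemma 3** *Let*

$$Q=\sum_{i,y}\frac{q_i(y)\hat h_i(y)^2}{w_i(y)}\exp\Big(\frac{4\eta\,\hat h_i(y)^-}{w_i(y)}\Big).$$

*Then $EQ\le C\,\Gamma^4L\,c\,\omega$.*

*Proof* Fix a material and drop its index.

In the exchange mode $\hat h\ge0$, so the exponential equals 1. Put $u(y)=s+\min(y,d)\le2d$. Considering $y\le d$ and $y>d$ separately gives

$$u(y)(1+y/d)\le4w(y).\tag{7}$$

Whenever $\pi(y\mid Z)>0$, Lemma 1(a) gives $\nu\le2u(y)$. By (2), the conditional mean of $O^2$ is then at most $Cu(y)(d+\sigma)$.

Given $W\neq0$, the density of $Z$ at $z$ is at most $1/|z|$. Therefore

$$E\big[\pi(y\mid Z)^2;|Z|\ge\delta\big]=E\big[\pi(y\mid Z);\Lambda=y,|Z|\ge\delta\big]\le\Pr(\Lambda=y)\int_{\delta\le|z|\le1}\frac{\pi(y\mid z)}{|z|}\,dz.$$

Combine these bounds with (5), (7) and Lemma 1(b). The exchange mode contributes at most

$$C\Gamma^3(d+\sigma)\int_{\delta\le|z|\le1}\frac{\sum_y\pi(y\mid z)}{|z|}\,dz\le C\Gamma^3L(d+\sigma).$$

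In the rest mode, $\pi_0\ge1/4$ and $d\ge s$ give

$$|\hat h(y)|\le4\Gamma O(1+y/d)\le4\Gamma O\,w(y)/s.$$

Since $B\ge\omega$ and $s\ge c/n$, the exponent in $Q$ is at most

$$\frac{16\eta\Gamma O}{s}\le\frac{O}{2s\omega}\le\frac{O}{2\mu+\sigma}.$$

Here $\nu=2\mu$, so (2) applies. As $\sum_yq(y)w(y)\le2s$, this mode contributes at most $C\Gamma^2(s+\sigma)$.

Now sum over the materials, using $\sum_i(d_i+\sigma)\le9Jc+n\sigma\le\Gamma c\omega$. ∎

#### 3.4.2 Properties of the Regularizer

Write $\mathrm{kl}(a,b)=a\ln(a/b)-a+b$. We use the standard inequality $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

**Lemma 4** *We have $\max_{\mathcal P}R-\min_{\mathcal P}R\le CcL^3$. Moreover, for $q'\in\mathcal P$ and a state $q$ with weights $w$,*

$$\mathcal D(q',q)\ge\tfrac12\sum_{i,y}w_i(y)\,\mathrm{kl}\big(q_i'(y),q_i(y)\big).$$

*Proof* Jensen's inequality with weights $yq_i(y)/c$ gives $\sum_{i,y}yq_i(y)\ln(1/q_i(y))\le c\ln(n(N+1))$. Each $q_i$ has entropy at most $\ln(N+1)$. Also $\sum_is_i=2c$ and $1/n\le s_i\le2$. These facts give the first claim.

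For the second, fix a material. Let $H,H'$ be the entropies of its two distributions, and let $K=\sum_y\mathrm{kl}(q'(y),q(y))$. Since $s$ is affine in $q$, direct expansion shows that the material contributes

$$\sum_yy\,\mathrm{kl}(q'(y),q(y))+sK-(s'-s)(H'-H)+3L^2\,\mathrm{kl}(s',s)\tag{8}$$

to $\mathcal D(q',q)$.

View the entropy as the function $-\sum_yr_y^2\ln r_y^2$ of $r=\sqrt q$, on the non-negative part of the unit ball. Its gradient has coordinates $-2r_y(1+\ln r_y^2)$. Split the coordinates at $r_y=1/(N+1)$, and note that $r|\ln r|$ increases below this value. The gradient then has norm at most $2+4\sqrt2\ln(N+1)\le L$. Thus $|H'-H|\le L\sqrt K$. Also $|H'-H|\le L$.

Put $\gamma=|\sqrt{s'}-\sqrt s|$, so that $|s'-s|\le2\sqrt s\,\gamma+\gamma^2$. Then

$$|(s'-s)(H'-H)|\le2L\gamma\sqrt{sK}+L\gamma^2\le\tfrac12sK+3L^2\gamma^2.$$

Substituting this and $\mathrm{kl}(s',s)\ge\gamma^2$ in (8) completes the proof. ∎

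#### 3.4.3 Main Theorems

**Theorem 1** *In the allocation game, for every $y\in\mathcal X$ and every fixed number of rounds not exceeding $B$,*

$$E\sum_k\big(\ell^k(X^k)-\ell^k(y)\big)\le CL^4c\sqrt{B\omega},\qquad E\sum_k\|\mu^{k+1}-\mu^k\|_1\le CL^2c\sqrt B.$$

*Proof* If $B<\omega$, the centre never moves and the first sum is at most $4cB\le4c\sqrt{B\omega}$. So assume $B\ge\omega$.

For $a\ge0$, $b>0$ and real $u$, maximizing over $a$ gives

$$(b-a)u-\mathrm{kl}(a,b)\le b(e^{-u}-1+u)\le\tfrac12bu^2e^{u^-}.$$

Apply this with $a=q_i'(y)$, $b=q_i(y)$ and $u=4\eta\hat h_i(y)/w_i(y)$. Multiply by $w_i(y)/4$ and sum. Lemma 4 then yields

$$\eta\langle\hat h,q-q'\rangle-\tfrac12\mathcal D(q',q)\le2\eta^2Q.\tag{9}$$

Round the comparator to a point $y^*\in\mathcal X\cap\mathcal G^n$, moving each coordinate by at most $1/N$. This changes its total loss by at most 2. Let $q^*$ be the marginals of the point mass at $y^*$. First-order optimality in (6) gives

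$$\eta\langle\hat h,q'-q^*\rangle\le\mathcal D(q^*,q)-\mathcal D(q^*,q')-\mathcal D(q',q).$$

Add (9) and sum over the rounds. We have $\mathcal D\ge0$ by Lemma 4, and $\mathcal D(q^*,q^1)\le R(q^*)-R(q^1)$ because $q^1$ minimizes $R$. Lemmas 3 and 4 therefore give

$$E\sum_k\langle\hat h^k,q^k-q^*\rangle\le\frac{CcL^3}{\eta}+C\eta B\,\Gamma^4Lc\omega\le CL^4c\sqrt{B\omega}.$$

By Lemma 2, the regret against $y^*$ exceeds the left side by at most $4Bn\delta\Gamma(1+n)\le8\Gamma$. This proves the first bound.

Comparing $q'$ with $q$ in (6) shows that $\mathcal D(q',q)\le\eta\langle\hat h,q-q'\rangle$. Hence (9) implies $\mathcal D(q',q)\le4\eta^2Q$. By the Cauchy–Schwarz inequality and Lemma 4,

$$\|\mu'-\mu\|_1^2\le\Big(\sum_{i,y}y\big(\sqrt{q_i'(y)}-\sqrt{q_i(y)}\big)^2\Big)\Big(\sum_{i,y}y\big(\sqrt{q_i'(y)}+\sqrt{q_i(y)}\big)^2\Big)\le2\mathcal D(q',q)\cdot4c\le32c\eta^2Q.$$

Lemma 3 now gives $E\|\mu'-\mu\|_1\le C\Gamma\sqrt L\,c/\sqrt B$. Summing proves the second bound. ∎

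**Corollary 1** *In each of $B$ rounds, let an adversary choose non-negative, concave, 1-Lipschitz values $f_i$ with $f_i(0)=0$. The following bounds hold for the expected regret against any fixed allocation.*

*(a) If the numbers $f_i(X_i)$ are observed exactly, the regret is at most $Cc\sqrt B\ln^4(nB)$.*

*(b) Suppose that $f_i(x)=xp_i(x)$, that $X$ is played for one step, and that each selected material returns a Bernoulli$(p_i(X_i))$ reward, as in [22]. Then the regret is at most $C\sqrt{cnB}\ln^4(nB)$.*

*Proof* Take $\ell_i(x)=x-f_i(x)$. In (a), let $O_i=\ell_i(X_i)\le X_i$ and $\sigma=0$. In (b), let $O_i$ indicate an unrewarded selection, and let $\sigma=1$. Condition (2) holds in both cases. ∎

We now return to the environment with memory.

**Theorem 2** *Let $1\le c\le n/2$ and $1\le m\le T$. In every environment with memory $m$ that satisfies (DR), the regret of the RES is at most*

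$$C\sqrt{c(n+cm)T}\,\ln^4(nT).$$

*Proof* Fix $y\in\mathcal X$. Let $\mu_b$ be the centre in force in block $b$, with $\mu_b=\mu_1$ for $b\le0$. Let $x_b$ be the allocation played in block $b$. Put $P=\sum_{b\le B}\|\mu_b-\mu_{b-1}\|_1$.

**Part 1: Block functions.** Let $\bar F_i(u_1,\dots,u_B)$ be the expectation of $F_i$ when each step of block $b$ is selected independently with probability $u_b$. Its first derivatives are sums of at most $m$ expected marginal values. Its second derivatives are sums of expected second differences. By (DR), the former lie in $[-m,m]$ and the latter are all non-positive.

Since the memory is $m$, we can write $\bar F_i=\sum_bG_{i,b}(u_{b-1},u_b)$, where $G_{i,b}$ is the expected reward in block $b$. Define

$$\Phi_{i,b}(u,v,w)=G_{i,b}(u,v)+G_{i,b+1}(v,w).$$

This function is concave and $m$-Lipschitz in $v$, and $\partial_v\partial_w\Phi_{i,b}\le0$. The difference $\Phi_{i,b}(u,v',w)-\Phi_{i,b}(u,v,w)$ is a difference of two values of $\bar F_i$. It is therefore $2m$-Lipschitz in each of $u$ and $w$.

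For $x,\mu\in\mathcal X$, define

$$\psi_b(x;\mu)=\sum_i\big[\Phi_{i,b}(\mu_i,x_i,\mu_i)-\Phi_{i,b}(\mu_i,\mu_i,\mu_i)\big].$$

This is the effect of playing $x$ in one block that is surrounded by $\mu$. It is concave in $x$, vanishes at $x=\mu$, and is $5m$-Lipschitz in $\mu$ for the norm $\|\cdot\|_1$.

**Part 2: The reward of the RES.** Let $M=\sum_i\bar F_i(\mu_{1,i},\dots,\mu_{B,i})$. The allocations $x_{b-1}$ and $x_b$ use no selections or rewards after block $b-2$. Hence the expected reward in block $b$ is $E\sum_iG_{i,b}(x_{b-1,i},x_{b,i})$.

Both neighbours of an experiment in block $b$ play $\mu_b$. Therefore

$$E[\text{total reward}]=EM+E\sum_bI_b\,\psi_b(x_b;\mu_b).\tag{10}$$

**Part 3: The reward of $y$.** Replace the centres by $y$ one block at a time, starting from the last. For material $i$, the replacement in block $b$ adds

$$\Phi_{i,b}(\mu_{b-1,i},y_i,y_i)-\Phi_{i,b}(\mu_{b-1,i},\mu_{b,i},y_i).$$

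Changing the first argument to $\mu_{b,i}$ alters this by at most $2m|\mu_{b,i}-\mu_{b-1,i}|$. Changing the third argument to $\mu_{b,i}$ can only increase it, because

$$\int_{\mu_{b,i}}^{y_i}\!\int_{\mu_{b,i}}^{y_i}\partial_v\partial_w\Phi_{i,b}\,dv\,dw\le0$$

whichever of $y_i$ and $\mu_{b,i}$ is larger. Consequently,

$$f(y)\le M+\sum_b\psi_b(y;\mu_b)+2mP.\tag{11}$$

The centre $\mu_{b-2}$ is determined by the end of block $b-4$. Play up to that point uses no bit after $\xi_{b-1}$. So $\mu_{b-2}$ is independent of $I_b$, and $EI_b=1/16$. Replace $\mu_b$ by $\mu_{b-2}$, use this independence, and change back. We obtain

$$E\sum_b\psi_b(y;\mu_b)\le16\,E\sum_bI_b\,\psi_b(y;\mu_b)+Cm\,EP.\tag{12}$$

In an experiment, $x_b$ has conditional mean $\mu_b$. Concavity thus gives $E[I_b\psi_b(x_b;\mu_b)]\le0$. Together with (10)–(12), this yields

$$f(y)-E[\text{total reward}]\le16\,E\sum_bI_b\big[\psi_b(y;\mu_b)-\psi_b(x_b;\mu_b)\big]+Cm\,EP.\tag{13}$$

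**Part 4: The experiments form an allocation game.** Condition on all the bits $\xi$. For an experiment in block $b$ with centre $\mu$, take the past to be everything up to the end of block $b-2$. Let

$$\ell_i(v)=v+\mu_i-\Phi_{i,b}(\mu_i,v,\mu_i)/m.$$

This loss is convex, 2-Lipschitz and determined by the past. Given the learner's draw, the selections in blocks $b-1$, $b$ and $b+1$ are fresh. Hence $EO_i=\ell_i(X_i)$.

Next, $0\le mO_i\le K$, where $K$ is the number of selections of $i$ in blocks $b$ and $b+1$. This is a sum of independent Bernoulli variables with mean $\bar K=m\nu_i$. Differentiating its moment generating function twice gives, for $\theta\ge0$,

$$E[K^2e^{\theta K}]\le\big(\bar Ke^\theta+\bar K^2e^{2\theta}\big)\exp\big(\bar K(e^\theta-1)\big).$$

For $\theta=1/(\bar K+1)$, the right side is at most $e^{e+1}\bar K(\bar K+1)\le42\bar K(\bar K+1)$. This proves (2) with $\sigma=1/m$.

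Finally, $\sum_iX_i=\sum_iy_i$, so the bracket in (13) equals $m(\ell(X)-\ell(y))$. Theorem 1 bounds both terms of (13) by

$$CL^4mc\sqrt{B\Big(1+\frac n{cm}\Big)}.$$

Since $B\le2T/m$ and $L\le C\ln(nT)$, the theorem follows. ∎

## 4 Lower Bounds

### 4.1 The Price of Materials and of Memory

**Theorem 3** *There is an absolute constant $a>0$ with the following property. Let $2c\le n\le cT$ and $1\le m\le T$. Over environments with memory $m$ that satisfy (DR), every learner has worst-case regret*

*(a) at least $a\sqrt{cnT}$, and*

*(b) at least $a\,c\sqrt{mT}$, provided that $m\ge150\ln T$.*

*Consequently, the minimax regret is $\Omega\big(\sqrt{c(n+cm)T/\ln T}\big)$ throughout this range.*

*Proof* **Part 1: Many materials.** This is the usual bandit argument [4]. Make each material *good* independently with probability $c/n$. Rewards are Bernoulli and have no memory. Their mean is $\frac12+\Delta$ for good materials and $\frac12$ otherwise, where $\Delta=\frac1{40}\sqrt{n/(cT)}$.

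Let $K_i$ count the selections of $i$. The relative entropy of Bernoulli$(\frac12)$ with respect to Bernoulli$(\frac12+\Delta)$ is at most $4\Delta^2$. The chain rule and Pinsker's inequality give

$$E[K_i\mid\text{good}]-E[K_i\mid\text{not good}]\le\Delta T\sqrt{2E[K_i\mid\text{not good}]}\le2\Delta T\sqrt{EK_i}.$$

Since $\sum_iEK_i=cT$, the expected number of good selections is at most

$$\frac cn\Big(cT+2\Delta T\sqrt{ncT}\Big)\le0.55\,cT.$$

Now throw the good materials uniformly into $c$ bins. On average, at least $(1-1/e)c$ bins are occupied. So the best allocation makes at least $0.63\,cT$ good selections on average. The average regret is at least $0.08\,\Delta cT=\sqrt{cnT}/500$.

**Part 2: Long memory.** Let $\tau=\lfloor m/2\rfloor\ge72\ln T$, and use $K=\lfloor T/(2\tau)\rfloor$ periods of length $2\tau$. Form $c$ disjoint pairs of materials. All other materials, and all leftover steps, pay nothing.

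For each pair and period, an independent fair coin declares one member *capped*. Suppose that a material is selected $k_1$ times in the first half of the period and $k_2$ times in the second. Its total reward for the period is

$$\min(\tau/4,\ k_1/4+k_2)\ \text{ if it is capped},\qquad k_1/4\ \text{ otherwise}.$$

Each selection is paid its increment of this total. These functions are monotone and submodular, the increments lie in $[0,1]$, and the memory is at most $m$.

Throughout the first half, every selection of a paired material pays $1/4$. The learner's selections there are thus independent of that period's coins. Its expected total reward is at most $cK(\tau/4+\tau/8)$.

In each pair, let the comparator give $2/3$ to the member that is capped less often, and $1/3$ to the other. By Hoeffding's inequality, a capped material misses its cap with probability at most $e^{-\tau/72}\le1/T$. Let $S$ be the difference between the numbers of periods in which the two members are capped. The pair earns at least

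$$\frac{K\tau}4\Big(1-\frac1T\Big)+\frac\tau4\Big(\frac K2+\frac{|S|}6\Big).$$

As $S$ is a sum of $K$ independent signs, $E|S|\ge\sqrt{K/3}$. Since $T/(4\tau)\le K\le T/(2\tau)$, the average regret is at least

$$\frac c4\Big(\frac\tau6\sqrt{K/3}-\frac12\Big)\ge a\,c\sqrt{mT}.$$

In both parts, some fixed environment attains the average. For the last assertion, combine (a) and (b) when $m\ge150\ln T$. Otherwise $n+cm\le Cn\ln T$, and (a) suffices. ∎

### 4.2 The Role of the Assumptions

We use the following theorem of [10]. For two actions, $T\ge6$ and any bandit learner, there are losses $z_t(j)\in[0,1]$, fixed in advance, with this property: the learner's expected loss plus its expected number of switches exceeds the loss of the best action by at least $T^{2/3}/(100\log_2T)$.

**Proposition 1** *Let $n=2$ and $c=m=1$. The minimax regret is $\Omega(T^{2/3}/\log T)$ if either (a) submodularity is dropped from (DR), or (b) (DR) is kept but the comparator is the better of the two alternating schedules.*

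*Proof* For (a), take $g_{i,t}(S)=\frac12\big(1-z_t(i)+\mathbf 1\{t-1\in S\}\big)$. Each switch forfeits $1/2$, and the constant actions belong to $\mathcal X$.

For (b), identify the selection of $i$ at time $t$ with the action $j=(i+t)\bmod 2$. Take $g_{i,t}(S)=\frac12\big(1-z_t(j)+\mathbf 1\{t-1\notin S\}\big)$. Then $F_i$ is a non-negative additive function minus half the number of adjacent pairs in $S$, so (DR) holds. Constant actions are now alternating schedules, and repeating a material is a switch.

In both cases, the regret is at least half the switching-cost regret, minus $1/2$. ∎

## 5 Conclusions and Further Work

We have studied the NFEK problem in environments that respond to the actual selections of the last $m$ steps and may change arbitrarily over time. Under diminishing returns, and for $2c\le n\le cT$ and $m\le T$, the minimax regret against the best fixed allocation is $\sqrt{c(n+cm)T}$ up to logarithmic factors. The costs of many materials and of long memory therefore add. The regret per selection becomes small once $T$ exceeds $n/c+m$ by a polylogarithmic factor.

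Three questions remain open. First, we have not bounded the running time of the RES, and it would be valuable to reach the same rate with an update as simple as that of the CMLS. Second, the RES needs to know $m$. Third, the logarithmic factors in our upper and lower bounds do not match.

## References

1. H. Ann, H. Choi, T. Hwang, Y. Shin, H. Cheong, and M. Oh. Generalized linear bandits with memory. arXiv:2608.15848, 2026.
2. R. Arora, O. Dekel, and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. In *ICML*, 2012.
3. J.-Y. Audibert, S. Bubeck, and G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 39(1), 2014.
4. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.
5. S. Bubeck, N. R. Devanur, Z. Huang, and R. Niazadeh. Online auctions and multi-scale online learning. In *EC*, 2017.
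6. S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.
7. G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.
8. N. Cesa-Bianchi, C. Gentile, and Y. Mansour. Nonstochastic bandits with composite anonymous feedback. In *COLT*, 2018.
9. N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. In *COLT*, 2016.
10. O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.
11. X. Fontaine, S. Mannor, and V. Perchet. An adaptive stochastic optimization algorithm for resource allocation. In *ALT*, 2020.
12. O.-C. Granmo and B. J. Oommen. Solving stochastic nonlinear resource allocation problems using a hierarchy of twofold resource allocation automata. *IEEE Transactions on Computers*, 59(4), 2010.
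13. O.-C. Granmo, B. J. Oommen, S. A. Myrer, and M. G. Olsen. Learning automata-based solutions to the nonlinear fractional knapsack problem with applications to optimal resource allocation. *IEEE Transactions on Systems, Man, and Cybernetics, Part B*, 37(1), 2007.
14. R. Kleinberg and N. Immorlica. Recharging bandits. In *FOCS*, 2018.
15. A. Kolobov, S. Bubeck, and J. Zimmert. Online learning for active cache synchronization. In *ICML*, 2020.
16. T. Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. *Mathematical Statistics and Learning*, 2020.
17. D. Malik, Y. Li, and A. Singh. Complete policy regret bounds for tallying bandits. In *COLT*, 2022.
18. I. Nikolaou and E. Terzi. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808, 2026.
19. C. Palma Foster and É. Tardos. Learning in strategic queuing with geometric recharge: from bandits to systems. arXiv:2610.19179, 2026.
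20. T. Roughgarden and É. Tardos. How bad is selfish routing? *Journal of the ACM*, 49(2), 2002.
21. U. Upadhyay, R. Busa-Fekete, W. Kotłowski, D. Pál, and B. Szörényi. Learning to crawl. In *AAAI*, 2020.
22. A. Yazidi and H. L. Hammer. Solving stochastic nonlinear resource allocation problems using continuous learning automata. *Applied Intelligence*, 48, 2018.
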